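\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pw}{\mathcal{P}_2}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\varepsilon}
\renewcommand{\hat}{\widehat}

\title[Long-time convergence in the Wasserstein space]{Long-time convergence for Hamilton--Jacobi equations in the Wasserstein space: convexity in the momentum or in the measure}
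\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study first-order Hamilton--Jacobi equations on $\Pw(\T^d)$ with a locally Lipschitz Hamiltonian $H$ of quadratic growth. Bayraktar and Zitridis proved that $U(t,\cdot)-\lambda t$ converges uniformly under an integral strict convexity condition. We show that their condition forces $H$ to be convex in the momentum outside a set of equilibrium measures, and we prove convergence, for all continuous initial data, under each of three other conditions. The first is pointwise and strictly weaker than theirs. The second covers $H=K(x,p)-F(m)$ with no convexity of $K$, provided that $F$ is strictly convex and an equilibrium exists, as it does whenever $K(x,\cdot)$ is minimal at the origin. The third is a radial monotonicity condition. In the second case, if $F$ is uniformly convex of order $q>2$ along segments ending at an equilibrium and the initial datum is Lipschitz, we obtain the rate $t^{-1/(q-1)}$, and this exponent is optimal. Examples show that neither the strictness nor the equilibrium can be dropped.
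\end{abstract}

\maketitle

\section{Introduction}

Let $\T^d=\R^d/\mathbb Z^d$, and let $\Pw$ be the set of probability measures on $\T^d$ with the Wasserstein distance $\dd_2$. Given $H\colon\T^d\times\R^d\times\Pw\to\R$ and $G\colon\Pw\to\R$, we consider the Hamilton--Jacobi (HJ) equation
\begin{equation}\label{HJB}\tag{HJB}
\begin{cases}
\partial_tU+\int_{\T^d}H\big(x,D_mU(t,m,x),m\big)\,m(dx)=0,&(t,m)\in(0,+\infty)\times\Pw,\\
U(0,m)=G(m),&m\in\Pw,
\end{cases}
\end{equation}
together with its ergodic problem
\begin{equation}\label{EHJB}
\lambda+\int_{\T^d}H\big(x,D_mV(m,x),m\big)\,m(dx)=0,\qquad m\in\Pw.
\end{equation}
The Hamiltonian is always locally Lipschitz with quadratic growth in $p$, in the sense of Assumption (A1) below. We ask whether $U(t,\cdot)-\lambda t$ converges to a solution of \eqref{EHJB}, and we are mainly interested in Hamiltonians that are far from convex in $p$.

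\subsection{Hamilton--Jacobi equations in the Wasserstein space}
For convex $H$, equation \eqref{HJB} describes the optimal cost of steering a population of particles. Non-convex Hamiltonians appear when two opposing players act on the population; see \cite{CP} and \cite[Section 4]{BZ}. We use viscosity solutions in the lifted sense, for which a comparison principle was proved by Gangbo--Mayorga--\'Swi\k{e}ch \cite{GMS}. The basic model is the separated Hamiltonian
\begin{equation}\label{sep}
H(x,p,m)=K(x,p)-F(m).
\end{equation}
Convexity of the coupling $F$ always refers to the segments $(1-\e)m+\e m'$. For smooth $F$, it is the Lasry--Lions monotonicity of $\delta F/\delta m$.

\subsection{Long-time behavior in finite dimensions}
For $\partial_tu+H_0(x,Du)=0$ on the torus with convex $H_0$, convergence theorems are due to Namah--Roquejoffre \cite{NR}, Fathi \cite{Fa} and Davini--Siconolfi \cite{DS}. The argument of \cite{NR} uses a set of points at which $u$ is monotone in time. Barles--Souganidis \cite{BS} treated some non-convex Hamiltonians under a condition of strict convexity type at the critical level, and gave a convex example without convergence. Barles--Ishii--Mitake \cite{BIM} simplified this method and weakened its hypotheses. Both \cite{BS} and \cite{BIM} rescale the \emph{values} of $u$ around a stationary subsolution. This rescales the momentum, which explains why their hypotheses concern the shape of $H_0(x,\cdot)$.

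\subsection{The problem in infinite dimensions and our results}
Weak KAM theory for deterministic convex problems on $\Pw$ was developed by Gangbo--Tudorascu \cite{GT} and Gomes--Nurbekyan \cite{GN}. Long-time averages of first-order mean field games are studied in \cite{Ca,BK}. For convex mean field control with non-degenerate noise, Cardaliaguet--Masoero \cite{CM} proved convergence of the value function.

The closest work is that of Bayraktar--Zitridis \cite{BZ}. Under (A1) they construct the ergodic constant $\lambda$. They then prove uniform convergence of $U(t,\cdot)-\lambda t$ for Lipschitz $G$, under an integral version (i-SCA) of the Barles--Souganidis condition, which they verify for strongly convex Hamiltonians and for one non-convex family. It turns out that (i-SCA) leaves little room for non-convexity. We show in Proposition \ref{rigid} that, for \eqref{sep}, it can hold only if $K$ is convex in $p$ or $F$ is affine. So it excludes every non-convex separated Hamiltonian in which the particles interact.

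To reach such Hamiltonians we rescale the \emph{measure}. We mix the population with a small stationary reservoir $\bar m$, and compare $U(t,m)$ with
$$\frac1{1-\e}\,U\big(t,(1-\e)m+\e\bar m\big).$$
This operation does not rescale the momentum of any particle, so the shape of $K$ plays no role. The reservoir must be an \emph{equilibrium}, that is, a measure which can be held fixed at cost $\lambda$ per unit time (Definition \ref{defeq}). Under (A1), our results are as follows.

\begin{enumerate}
\item Convergence holds for all continuous $G$ under a pointwise condition (C) that is strictly weaker than (i-SCA). This contains the convergence theorem of \cite{BZ}, and covers every $H$ that is strictly convex in $p$.
\item Convergence holds for \eqref{sep}, with no convexity of $K$, if $F$ is strictly convex and an equilibrium exists. The solution of \eqref{EHJB} is then unique up to a constant. An equilibrium exists, for instance, whenever $K(x,p)\ge K(x,0)$. If $F$ is $\dd_1$-Lipschitz, one also exists for an arbitrary kinetic energy in a sufficiently deep potential with finitely many minimum points.
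\item If $F$ is uniformly convex of order $q>2$ along segments ending at an equilibrium, and $G$ is Lipschitz, the error is $O(t^{-1/(q-1)})$. The exponent is optimal in this class.
\item Convergence holds, with no further condition on the dependence on $m$, if $H$ increases along rays in $p$ in a quantitative sense.
\end{enumerate}
These conditions are sufficient; we do not characterize the Hamiltonians for which convergence holds. We do show that (2) becomes false if either the strictness or the equilibrium is removed.

Dilating the state variable is a familiar device for state-constraint problems in star-shaped domains \cite{CDL,BKT}. Our mixing operation is a dilation for the linear structure of $\Pw$. We are not aware of an earlier use of it for long-time behavior.

\subsection{Organization of the paper}
Section \ref{sec2} gives the hypotheses, the theorems and the plan of the proof. Section \ref{sec3} collects facts about viscosity solutions, and Section \ref{sec4} discusses control problems and games. The theorems are proved in Section \ref{sec5}, and their sharpness in Section \ref{sec6}. Appendix \ref{appA} contains two technical tools. Appendix \ref{appB} compares our hypotheses with (i-SCA) and constructs equilibria.

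\subsection{Notation}
Functions on $\T^d$ are identified with periodic functions on $\R^d$. The space $\Pw$ is compact, and the Wasserstein distances satisfy $\dd_1\le\dd_2$ and $\dd_2^2\le\sqrt d\,\dd_1$. On $\Pw$, ``Lipschitz'' refers to $\dd_2$ unless we say otherwise.

We let $\HH=L^2(\Omega;\R^d)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Here $\Omega=(0,1)$ with Lebesgue measure $\mathbb P$. Any atomless space with separable $L^2$ gives the same theory, by the isomorphism theorem for measure algebras. For $X\in\HH$, $m_X\in\Pw$ is the law of $X$ modulo $\mathbb Z^d$. The lifts of a function $u$ on $\Pw$ and of $H$ are
$$\hat u(X)=u(m_X),\qquad \hat H(X,P)=\E\big[H(X,P,m_X)\big].$$
We write $D^+$ and $D^-$ for the Fr\'echet superdifferential and subdifferential.

\section{Assumptions and main results}\label{sec2}

\subsection{Assumptions}
The following hypothesis, taken from \cite{BZ}, is in force throughout.

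\smallskip\noindent
\textbf{(A1)} There is $C_H\ge1$ such that, for all values of the arguments,
\begin{gather*}
|H(x,p,m)-H(x',p',m')|\le C_H(1+|p|+|p'|)\big(|x-x'|+|p-p'|+\dd_2(m,m')\big),\\
C_H^{-1}|p|^2-C_H\le H(x,p,m)\le C_H(1+|p|^2).
\end{gather*}

It determines a unique ergodic constant $\lambda$; see Theorem \ref{known}. Whether or not $H$ is convex, we set $L(x,a,m)=\sup_p\{-a\cdot p-H(x,p,m)\}$ and
\begin{equation}\label{ell}
\ell(\nu,m)=\inf\Big\{\int_{\T^d}L(x,b(x),m)\,\nu(dx):\ b\in L^2(\nu;\R^d),\ \operatorname{div}(b\nu)=0\Big\}.
\end{equation}
We also set $h(m)=\int\min_pH(x,p,m)\,m(dx)$, which is continuous in $m$. Then
\begin{equation}\label{chain}
\lambda\le\ell(m,m)\le-h(m),\qquad m\in\Pw.
\end{equation}
The second inequality follows by taking $b=0$. The first is proved after Lemma \ref{mix}.

\begin{definition}\label{defeq}
A measure $m$ is an \emph{equilibrium} if $\ell(m,m)=\lambda$. The set of equilibria, which may be empty, is denoted by $\Eq$.
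\end{definition}

We consider three alternative conditions.

\smallskip\noindent
\textbf{(C)} (Convexity in the momentum.) For each $m\notin\Eq$, the function $H(x,\cdot,m)$ is convex for every $x$, and for $m$-a.e.\ $x$ it is constant on every segment on which it is affine.

\smallskip\noindent
\textbf{(M)} (Convexity in the measure.) $H$ has the form \eqref{sep}, and there is $\bar m\in\Eq$ such that
\begin{equation}\label{J}
J_\e(m):=(1-\e)F(m)+\e F(\bar m)-F\big((1-\e)m+\e\bar m\big)
\end{equation}
is positive for all $m\notin\Eq$ and $\e\in(0,\frac12]$.

\smallskip\noindent
\textbf{(R)} (Radial monotonicity.) For all $\mu\in(0,1)$ and $r>0$ there is $c>0$ such that
$$H(x,p,m)-H(x,\mu p,m)\ge c|p|^2\quad\text{for all }x,\ m\text{ and }|p|\ge r.$$

For comparison, condition (i-SCA) of \cite{BZ} asks for a constant $c_*\ge1$ and constants $\psi_\eta>0$, $\eta>0$, with the following property. If $\mu\in(0,1]$, $\theta\in[0,\eta/2]$, $\hat H(X,P+Q)+\lambda\ge\eta$ and $\hat H(X,Q)+\lambda\le\theta$, then
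\begin{equation}\label{iSCA}\tag{i-SCA}
\mu\big(\hat H(X,P/\mu+Q)+\lambda\big)\ge\hat H(X,P+Q)+\lambda+(\psi_\eta-c_*\theta)(1-\mu).
\end{equation}
The next two propositions describe the scope of (C) and (M). They are proved in Appendix \ref{appB}.

\begin{proposition}\label{rigid}
Under (A1), condition (i-SCA) implies (C). The converse fails, even for some Hamiltonians that are strictly convex in $p$. If $H=K-F$ satisfies (i-SCA), then $K$ is convex in $p$ or $F$ is affine.
\end{proposition}

\begin{proposition}\label{exist}
Let $H=K-F$ satisfy (A1). Then $\Eq\ne\emptyset$ in each of the following cases.
\begin{enumerate}
\item[(a)] $K(x,p)\ge K(x,0)$ for all $x,p$. In this case $\lambda=-\max h$.
\item[(b)] $K(x,p)=K_0(p)-Af(x)$, where $f$ has finitely many minimum points, $F$ is $\dd_1$-Lipschitz, and $A\ge A_0(K_0,f,F)$.
\item[(c)] $K=K(p)$ has an affine minorant touching it at $p=0$, and $F$ is minimal at the Lebesgue measure.
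\item[(d)] $F$ is convex and $K$ is convex in $p$.
\end{enumerate}
For convex $F$, we have $\Eq\neq\emptyset$ if and only if $K-F$ and $K^{**}-F$ have the same ergodic constant, where $K^{**}$ is the convex envelope of $K$ in $p$.
\end{proposition}

\begin{remark}[On the assumptions]
If $F$ is strictly convex and $\Eq\neq\emptyset$, then (M) holds, with $J_\e(m)>0$ for every $m\ne\bar m$. In cases (a)--(c), the function $K(x,\cdot)$ may have many wells, affine pieces and disconnected sublevel sets. In case (b), $K_0$ is restricted only by (A1).
\end{remark}

\subsection{Main results}

\begin{theorem}\label{main1}
Assume (A1) and one of (C), (M), (R). Let $G\in C(\Pw)$, and let $U$ be the $L$-viscosity solution of \eqref{HJB}. Then there is a Lipschitz $L$-viscosity solution $V$ of \eqref{EHJB} such that
$$\lim_{t\to+\infty}\ \sup_{m\in\Pw}|U(t,m)-\lambda t-V(m)|=0.$$
\end{theorem}

\begin{theorem}\label{main2}
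Let $H=K-F$ satisfy (A1), let $\bar m\in\Eq$, and define $J_\e$ by \eqref{J}.
\begin{enumerate}
\item[(i)] If $J_\e(m)>0$ for all $m\ne\bar m$ and $\e\in(0,\frac12]$, then the solution of \eqref{EHJB} is unique up to an additive constant.
\item[(ii)] Suppose that $G$ is Lipschitz and that, for some $q>2$ and $c_F>0$,
\begin{equation}\label{qconv}
J_\e(m)\ge c_F\,\e\,\dd_2(m,\bar m)^q,\qquad m\in\Pw,\ \e\in(0,\tfrac12].
\end{equation}
Then there is $C>0$ such that the limit $V$ of Theorem \ref{main1} satisfies
$$\sup_{m\in\Pw}|U(t,m)-\lambda t-V(m)|\le C\,t^{-1/(q-1)},\qquad t>0.$$
\end{enumerate}
\end{theorem}

Example \ref{exrate} shows that the exponent in (ii) is optimal for every $q>2$ and every $d$.

\subsection{Outline of the proof}
Replacing $H$ by $H+\lambda$ turns $U$ into $U-\lambda t$ and $\ell$ into $\ell-\lambda$. It changes neither $\Eq$ nor our hypotheses, so we may assume $\lambda=0$. For $\nu\in\Pw$ and $\e\in[0,1)$, put
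$$m^\e=(1-\e)m+\e\nu,\qquad u^\e(t,m)=\frac{u(t,m^\e)}{1-\e},$$
$$\hat H_{\e,\nu}(X,P)=\E\big[H(X,P,m_X^\e)\big]-\frac{\e}{1-\e}\,\ell(\nu,m_X^\e).$$
The proof has three steps.

\smallskip\noindent\textit{Step 1.} If $u$ is a subsolution for $\hat H$, then $u^\e$ is a subsolution for $\hat H_{\e,\nu}$ (Lemma \ref{mix}). This uses only (A1).

\smallskip\noindent\textit{Step 2.} We insert $U^\e$ into the linear auxiliary function of \cite{BIM}. This gives a criterion for asymptotic monotonicity, the property on which \cite{BS} and \cite{BZ} also rely. For $\kappa>0$, let $\mathcal C_\kappa$ be the compact set $\{m:\dd_2(m,\Eq)\ge\kappa\}$, with $\mathcal C_\kappa=\Pw$ if $\Eq=\emptyset$.

\begin{proposition}[Asymptotic monotonicity]\label{AMP}
Assume (A1), $\lambda=0$, and that $G$ is Lipschitz. Suppose that for every $\kappa\in(0,\frac12)$ there are
$$\e\in[0,\kappa],\quad\mu\in[1-\kappa,1],\quad\eta\in(0,\kappa],\quad\psi>0,\quad\nu\in\Pw,$$
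and a Lipschitz function $W$ on $\Pw$ with $\|W\|_\infty\le\kappa$, such that
\begin{equation}\label{D}\tag{D}
\hat H_{\e,\nu}(X,P)\le\eta+\psi\quad\Longrightarrow\quad\hat H(X,\mu P+Q)\le\mu\eta-\psi
\end{equation}
whenever $m_X\in\mathcal C_\kappa$, $P\in\HH$ and $Q\in D^+\hat W(X)$. Then
\begin{equation}\label{asm}
\limsup_{t\to+\infty}\ \max_{m\in\Pw}\big(U(t,m)-U(t+\tau,m)\big)\le0\qquad\text{for every }\tau\ge0.
\end{equation}
\end{proposition}

\noindent\textit{Step 3.} Each of (C), (M), (R) implies this criterion, and convergence follows by compactness. Under (M) we take $\e>0$ and $\mu=1$. Under (C) and (R) we take $\e=0$ and $\mu<1$. The difficulty under (C) is that energy may concentrate on a small set of very fast particles, where a qualitative convexity assumption gives no information. We rule this out by including in $W$ a small multiple of a $\dd_1$-Lipschitz approximate subsolution.

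\smallskip
For the rate in Theorem \ref{main2}, we also maximize over the mixing parameter $\e$.

\section{Viscosity solutions}\label{sec3}

\subsection{Definitions}
\begin{definition}
A continuous function $u$ on $[0,+\infty)\times\Pw$ is an $L$-viscosity subsolution of the equation in \eqref{HJB} if
$$a+\hat H(X,P)\le0\quad\text{for all }t>0,\ X\in\HH,\ (a,P)\in D^+\hat u(t,X).$$
It is a supersolution if the reverse inequality holds on $D^-\hat u(t,X)$, and a solution if it is both. The definitions for \eqref{EHJB} are the same, with $a=\lambda$ and $P\in D^\pm\hat V(X)$.
\end{definition}

In a Hilbert space, Fr\'echet semidifferentials are exactly the gradients of $C^1$ touching functions, so this agrees with \cite{BZ}. We omit the words ``$L$-viscosity'' from now on.

By (A1) and the Cauchy--Schwarz inequality,
\begin{equation}\label{Hlip}
|\hat H(X,P)-\hat H(X',P')|\le C(1+\|P\|_2+\|P'\|_2)\big(\|X-X'\|_2+\|P-P'\|_2\big).
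\end{equation}
The same estimate holds for each $\hat H_{\e,\nu}$. Indeed, $L$ has quadratic upper and lower bounds, so the infimum in \eqref{ell} can be restricted to a ball of $L^2(\nu)$ independent of $m$. The supremum defining $L$ is attained at some $|p|\le C(1+|a|)$, so $L$ is $C(1+|a|)$-Lipschitz in $(x,m)$. Hence $\ell(\nu,\cdot)$ is Lipschitz. Finally, mixing couplings gives
\begin{equation}\label{mixd}
\dd_2(m^\e,n^\e)\le\dd_2(m,n),\qquad\dd_2(m^\e,m^{\e'})\le\sqrt{|\e-\e'|}\;\dd_2(m,\nu).
\end{equation}

\subsection{The time-dependent and ergodic problems}
We use the following results from \cite[Theorem 3.1 and Propositions 3.2, 5.1]{BZ}. The first rests on \cite{GMS}.

\begin{theorem}\label{known}
Assume (A1).
\begin{enumerate}
\item[(i)] If $u$ is a subsolution, $v$ is a supersolution and $u(0,\cdot)\le v(0,\cdot)$, then $u\le v$.
\item[(ii)] If $G$ is Lipschitz, then \eqref{HJB} has a solution that is Lipschitz on $[0,+\infty)\times\Pw$.
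\item[(iii)] There is exactly one $\lambda$ for which \eqref{EHJB} has a Lipschitz solution, and $U-\lambda t$ is bounded.
\end{enumerate}
\end{theorem}

By (i), the solution operators $S_t\colon G\mapsto U(t,\cdot)$ form a semigroup that is nonexpansive in the supremum norm. It extends by density to $C(\Pw)$. Uniform limits of solutions are solutions, by Lemma \ref{calc}(b), so the extension solves \eqref{HJB}.

If $V$ is a subsolution of \eqref{EHJB}, then every $P\in D^+\hat V(X)$ satisfies $\|P\|_2^2\le C_H(C_H-\lambda)$. So $V$ is Lipschitz, by Lemma \ref{calc}(c).

\section{Applications}\label{sec4}

\subsection{Mean field control problems}
Let $H$ satisfy (A1) and be convex in $p$. Then $U(T,m)$ is the value of the control problem with horizon $T$, running cost $L$ and terminal cost $G$; see \cite[Remark 3.2]{BZ}. If $L$ is differentiable in the control, then $H$ is strictly convex, and Theorem \ref{main1} applies through (C). If $L=L_0(x,a)+F(m)$ with $F$ strictly convex, it applies through (M) and Proposition \ref{exist}(d). In that case $L_0$ may have corners, such as those produced by proportional costs of control.

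A coupling that satisfies \eqref{qconv} at every $\bar m$ is the pair interaction
\begin{equation}\label{sob}
F(m)=\|m\|_{H^{-s}(\T^d)}^2,\qquad s>1+\tfrac d2.
\end{equation}
It is $\dd_1$-Lipschitz, and $J_\e(m)=\e(1-\e)\|m-\bar m\|^2_{H^{-s}}$. Mollifying a Lipschitz test function at scale $\delta\in(0,1]$ gives $\dd_1(m,\bar m)\le C(\delta+\delta^{1-s}\|m-\bar m\|_{H^{-s}})$. Hence $\dd_2(m,\bar m)^2\le C\|m-\bar m\|_{H^{-s}}^{1/s}$, and \eqref{qconv} holds with $q=4s$.

\subsection{Zero-sum differential games}
The game in \cite[Section 4.2]{BZ} has the Isaacs Hamiltonian
$$H(x,p,m)=\tfrac12|p|^2-\rho\,\chi(m)(|p|-s_0)_+-F(m),\qquad\rho,s_0>0.$$
It is treated there for $\rho<s_0/6$ and for particular functions $\chi,F$ with $\chi F=0$. Theorem \ref{main1} gives convergence for this Isaacs equation in the following further cases.
\begin{itemize}
\item $\rho<s_0$, with any Lipschitz $F$ and any Lipschitz $\chi\colon\Pw\to[0,1]$. Here $p\cdot D_pH\ge(1-\rho/s_0)|p|^2$ for $|p|\ne s_0$, which gives (R).
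\item $\rho\le2s_0$ and $\chi\equiv1$, with any strictly convex Lipschitz $F$. Here $K\ge0=K(0)$, so Proposition \ref{exist}(a) applies.
\item Any $\rho$, with $\chi\equiv1$ and $F(m)=F_0(m)+A\int f\,dm$. Here $F_0$ is strictly convex and $\dd_1$-Lipschitz, $f$ is Lipschitz with finitely many minimum points, and $A$ is large. This is Proposition \ref{exist}(b).
\end{itemize}
In the last two cases, the coupling \eqref{sob} gives an algebraic rate for Lipschitz $G$.

\section{Proof of the main results}\label{sec5}

\subsection{Mixing with a stationary reservoir}

\begin{lemma}\label{mix}
Let $u$ be a Lipschitz subsolution and let $\nu\in\Pw$.
\begin{enumerate}
\item[(i)] The function $t\mapsto u(t,\nu)-t\,\ell(\nu,\nu)$ is nonincreasing.
\item[(ii)] If $\e\in[0,1)$, $t>0$ and $(a,P)\in D^+\hat{u^\e}(t,X)$, then $a+\hat H_{\e,\nu}(X,P)\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t>0$ and $b\in L^2(\nu;\R^d)$ with $\operatorname{div}(b\nu)=0$. Lemma \ref{flow} gives a $C^1$ curve $s\mapsto Z_s\in\HH$ near $t$, with $m_{Z_s}=\nu$ and $\dot Z_s=-b(Z_s)$. Let $\Lambda$ be a Lipschitz constant of $u$, and set $g(s,Y)=-\Lambda\|Y-Z_s\|_2$. This function is constant along each curve $r\mapsto(s+r,Y+Z_{s+r}-Z_s)$. Therefore
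\begin{equation}\label{Dg}
(\alpha,S)\in D^+g(s,Y)\quad\Longrightarrow\quad\alpha=\langle S,b(Z_s)\rangle.
\end{equation}

We first prove (ii), and may assume $\e>0$. For $X',Y\in\HH$ define
$$(X'\oplus Y)(\omega)=\begin{cases}X'\big(\frac{\omega}{1-\e}\big),&\omega<1-\e,\\[2pt] Y\big(\frac{\omega-1+\e}{\e}\big),&\omega>1-\e.\end{cases}$$
This is a linear isomorphism from $\HH^2$ onto $\HH$, and
$$m_{X'\oplus Y}=(1-\e)m_{X'}+\e m_Y,\qquad\|X'\oplus Y\|_2^2=(1-\e)\|X'\|_2^2+\e\|Y\|_2^2.$$
Put $f(s,X',Y)=\hat u(s,X'\oplus Y)$. Then $f+g\le(1-\e)\hat{u^\e}(s,X')$, with equality when $Y=Z_s$. Hence $(1-\e)(a,P,0)\in D^+(f+g)(t,X,Z_t)$.

By Lemma \ref{calc}(a) and \eqref{Dg}, there are points $(t_k,X_k,Y_k)\to(t,X,Z_t)$ and bounded elements $(a_k,(1-\e)P_k,\e Q_k)\in D^+f(t_k,X_k,Y_k)$ such that
$$P_k\to P,\qquad a_k=(1-\e)a+\e\langle Q_k,b(Z_t)\rangle+o(1).$$
Then $(a_k,P_k\oplus Q_k)\in D^+\hat u(t_k,X_k\oplus Y_k)$. The subsolution inequality and \eqref{Hlip} give
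$$(1-\e)\Big(a+\E\big[H(X,P,m_X^\e)\big]\Big)+\e\,\E\big[H(Z_t,Q_k,m_X^\e)+Q_k\cdot b(Z_t)\big]\le o(1).$$
By the definition of $L$, the last expectation is at least $-\int L(x,b(x),m_X^\e)\,\nu(dx)$. Let $k\to\infty$ and minimize over $b$ to obtain (ii).

For (i), suppose that $u(\cdot,\nu)$ has derivative $a$ at $t$. Then $(a,0)\in D^+(\hat u+g)(t,Z_t)$. The same argument gives $a+\E[H(Z_t,Q_k,\nu)+Q_k\cdot b(Z_t)]\le o(1)$, and so $a\le\ell(\nu,\nu)$.
\end{proof}

Applying (i) to $V+\lambda t$, where $V$ solves \eqref{EHJB}, proves the first inequality in \eqref{chain}.

\emph{In the rest of this section, $\lambda=0$.} Lemma \ref{mix}(i) then says that Lipschitz solutions are nonincreasing in time on $\Eq$. Thus $\Eq$ plays the role of the set used in \cite{NR}.

\subsection{Asymptotic monotonicity}

\begin{proof}[Proof of Proposition \ref{AMP}]
The solution $U$ is bounded and has a Lipschitz constant $C_0$. Fix $\kappa$ and the corresponding data. By \eqref{mixd}, we have $|\mu U^\e+W-U|\le C_1\sqrt\kappa$, with $C_1$ independent of $\kappa$. Define
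$$\Psi(t,s,m)=\mu U^\e(t,m)+W(m)-U(s,m)-\mu\eta(s-t),\qquad w(t)=\max_{s\ge t,\ m\in\Pw}\Psi(t,s,m).$$
The maximum is attained because $\eta>0$. Writing $s=t+\tau$ shows that $w$ is bounded and Lipschitz.

\smallskip\noindent\textit{Step 1.} (Location of the maximum points)
On $\Eq$, the functions $U(t,\cdot)$ are bounded, equi-Lipschitz and monotone in $t$. Since $\Eq$ is totally bounded, they converge uniformly there. So there is $T>0$ such that
$$U(t,m)-U(s,m)\le(2C_0+1)\kappa\quad\text{if }s\ge t\ge T\text{ and }\dd_2(m,\Eq)\le\kappa.$$
Set $\theta=C_1\sqrt\kappa+(2C_0+1)\kappa$. If $t>T$ and $w(t)>\theta$, then every maximum point $(s,m)$ has $s>t$ and $\dd_2(m,\Eq)>\kappa$.

\smallskip\noindent\textit{Step 2.} (A differential inequality)
Suppose also that $w$ is differentiable at such a $t$, and choose $X$ with $m_X=m$. Then $(w'(t),0,0)\in D^+\hat\Psi(t,s,X)$. Lemma \ref{calc}(a) gives bounded sequences
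$$(a_k,P_k)\in D^+\hat{U^\e}(t_k,X_k'),\qquad Q_k\in D^+\hat W(X_k),\qquad(a_k',P_k')\in D^-\hat U(s_k,X_k''),$$
with $t_k\to t$, $s_k\to s$ and $X_k,X'_k,X''_k\to X$, such that
$$\mu(a_k+\eta)\to w'(t),\qquad a_k'\to-\mu\eta,\qquad\mu P_k+Q_k-P_k'\to0.$$
Since $U$ is a supersolution, \eqref{Hlip} yields $\liminf_k\hat H(X_k,\mu P_k+Q_k)\ge\mu\eta$. For large $k$ we have $m_{X_k}\in\mathcal C_\kappa$, so \eqref{D} forces $\hat H_{\e,\nu}(X_k,P_k)>\eta+\psi$. By Lemma \ref{mix}(ii), $\limsup_ka_k\le-\eta-\psi$. Thus $w'(t)\le-\mu\psi$.

\smallskip\noindent\textit{Step 3.} (Conclusion)
We have $w'\le-\mu\psi$ a.e.\ on $\{t>T:w(t)>\theta\}$, so $w(t)\le\theta$ for all large $t$. Taking $s=t+\tau$ bounds the left side of \eqref{asm} by $\theta+C_1\sqrt\kappa+\kappa\tau$. Let $\kappa\to0$.
\end{proof}

\subsection{Verification of the criterion}
Fix $\kappa\in(0,\frac12)$. When $\e=0$ we have $\hat H_{\e,\nu}=\hat H$, and $\nu$ is irrelevant.

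\begin{lemma}\label{lemM}
Under (M), the data in Proposition \ref{AMP} can be chosen so that \eqref{D} holds.
\end{lemma}

\begin{proof}
For $H=K-F$, the difference $\ell(\bar m,m)-F(m)$ does not depend on $m$. Since $\ell(\bar m,\bar m)=0$, we get $\ell(\bar m,m)=F(m)-F(\bar m)$. Hence
\begin{equation}\label{key}
\hat H_{\e,\bar m}(X,P)=\hat H(X,P)+\frac{J_\e(m_X)}{1-\e}.
\end{equation}
Let $\delta>0$ be a lower bound for $J_\kappa$ on the compact set $\mathcal C_\kappa$. Take $\nu=\bar m$, $\e=\kappa$, $\mu=1$, $W=0$ and $\eta=\psi=\min\{\kappa,\delta/2\}$.
\end{proof}

\begin{lemma}\label{lemR}
The same conclusion holds under (R).
\end{lemma}

\begin{proof}
By (R), $H$ increases along rays, so $\hat H(X,0)=h(m_X)$. By \eqref{chain}, $h<0$ outside $\Eq$. Thus $h\le-2\delta$ on $\mathcal C_\kappa$ for some $\delta>0$. Take $\e=0$, $\mu=1-\kappa$, $W=0$ and $\eta=\psi\le\min\{\kappa,\delta\}$.

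If \eqref{D} fails at $(X,P)$, then $\hat H(X,P)\le2\psi$ and $\hat H(X,\mu P)>-\psi$. So $\hat H(X,\mu P)-\hat H(X,0)\ge\delta$, and \eqref{Hlip} gives $\|P\|_2\ge2r$ for some $r>0$ independent of $\psi$. With $c$ from (R),
$$3\psi>\hat H(X,P)-\hat H(X,\mu P)\ge c\,\E\big[|P|^2\mathbf 1_{|P|\ge r}\big]\ge3cr^2.$$
This is impossible once $\psi\le cr^2$.
\end{proof}

\begin{lemma}\label{lemC}
The same conclusion holds under (C).
\end{lemma}

\begin{proof}
Fix a Lipschitz solution $V$ of \eqref{EHJB}. Take $\e=0$, $\eta=\kappa$, and $\mu\in[1-\kappa,1)$ with $(1-\mu)\|V\|_\infty\le\kappa$. The constants $C$ below do not depend on the parameters $R\ge1$ and $\sigma>0$.

\smallskip\noindent\textit{Step 1.} (An approximate subsolution with bounded gradient)
Set
$$V_R(m)=\max_{n\in\Pw}\{V(n)-R\,\dd_1(m,n)\}.$$
Then $\|V_R\|_\infty\le\|V\|_\infty$. We claim that
\begin{equation}\label{VR}
Q\in D^+\hat V_R(X)\quad\Longrightarrow\quad|Q|\le R\ \text{ a.s.}\quad\text{and}\quad\hat H(X,Q)\le C/R.
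\end{equation}
The first bound holds because $\hat V_R$ is $R$-Lipschitz for the $L^1$ norm.

For the second, let $n$ attain the maximum at $m=m_X$. Then $R\,\dd_1(m,n)\le V(n)-V(m)\le C\,\dd_1(m,n)^{1/2}$, so $\dd_1(m,n)\le C/R^2$. There are $Y_k\in\HH$ with
$$|Y_k|\le\sqrt d,\qquad m_{X+Y_k}=n,\qquad\E|Y_k|\to\dd_1(m,n).$$
To construct them, approximate $X$ by finitely valued variables, realize optimal couplings with $n$ on their atomless level sets, and take shortest representatives modulo $\mathbb Z^d$. In particular $\|Y_k\|_2\le C/R$ for large $k$.

The functions $\hat V(\cdot+Y_k)-R\,\E|Y_k|$ lie below $\hat V_R$, and their values at $X$ tend to $\hat V_R(X)$. By Lemma \ref{calc}(b), $Q$ is a limit of elements $Q_k\in D^+\hat V(X_k+Y_k)$ with $X_k\to X$. These satisfy $\|Q_k\|_2\le C$ and $\hat H(X_k+Y_k,Q_k)\le0$. Now \eqref{Hlip} proves \eqref{VR}.

\smallskip\noindent\textit{Step 2.} (Smallness of the convexity defects)
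For $0<\sigma<(1-\mu)/2$, set
$$\beta=1-\mu-\sigma,\qquad W=\beta V+\sigma V_R,\qquad\psi=\sigma/R.$$
Then $\|W\|_\infty\le\kappa$. Fix $R$, and suppose that \eqref{D} fails for every such $\sigma$. We will deduce $\eta\le C/R$. This is false for large $R$, so the lemma will follow.

For each $\sigma$ there are $X,P$ and $Q\in D^+\hat W(X)$ violating \eqref{D}, with $m_X\in\mathcal C_\kappa$. By Lemma \ref{calc}(a), \eqref{Hlip} and \eqref{VR}, we can find $Q_0,Q_1\in\HH$ with $|Q_1|\le R$ such that, with $S=\mu P+\beta Q_0+\sigma Q_1$,
$$\hat H(X,P)\le\eta+\psi,\quad\hat H(X,Q_0)\le\psi,\quad\hat H(X,Q_1)\le C/R,\quad\hat H(X,S)>\mu\eta-\psi.$$
The function $H(X,\cdot,m_X)$ is convex. Let $\xi$ be its subgradient of least norm at $S$, which belongs to $\HH$ by (A1). Define the random function
$$B(p)=H(X,p,m_X)-H(X,S,m_X)-\xi\cdot(p-S)\ge0.$$
Since $\mu+\beta+\sigma=1$, the terms containing $\xi$ cancel in the following sum:
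\begin{align*}
&\mu\,\E B(P)+\beta\,\E B(Q_0)+\sigma\,\E B(Q_1)+\mu\big(\eta+\psi-\hat H(X,P)\big)+\beta\big(\psi-\hat H(X,Q_0)\big)\\
&\qquad=\mu\eta+(\mu+\beta)\psi+\sigma\hat H(X,Q_1)-\hat H(X,S)\le C\sigma/R.
\end{align*}
All five terms on the left are nonnegative. Hence $\E B(Q_1)\le C/R$ and, as $\sigma\to0$,
\begin{equation}\label{defects}
\E\big[B(P)+B(Q_0)\big]\to0,\qquad\hat H(X,P)-\hat H(X,Q_0)\to\eta.
\end{equation}

\smallskip\noindent\textit{Step 3.} (Large momenta carry little energy)
We have
$$B(p)=H(X,p,m_X)-\xi\cdot p+\sup_z\{\xi\cdot z-H(X,z,m_X)\}\ge\frac{|p|^2}{C_H}+\frac{|\xi|^2}{4C_H}-|\xi||p|-2C_H.$$
Therefore $|\xi|^2\le C(1+|p|^2+B(p))$ and $|p|^2\le C(1+|\xi|^2+B(p))$ for all $p$. Use the first inequality at $Q_1$, and the second at $P$ and $Q_0$. With $N=B(P)+B(Q_0)+B(Q_1)$, this gives
$$|P|^2+|Q_0|^2\le C(R^2+N).$$
On $\{N\le R^2\}$, both $P$ and $Q_0$ are therefore bounded by $CR$. On the complement, (A1) gives
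\begin{equation}\label{tail}
\E\Big[\big|H(X,P,m_X)-H(X,Q_0,m_X)\big|\mathbf 1_{N>R^2}\Big]\le C\,\E N\le C/R+o(1).
\end{equation}

\smallskip\noindent\textit{Step 4.} (Passage to the limit)
The laws of $(X,P\mathbf 1_{N\le R^2},Q_0\mathbf 1_{N\le R^2})$ on $\T^d\times\R^d\times\R^d$ are supported in a fixed compact set. Along a sequence $\sigma\to0$ they converge to a measure $\Gamma$, whose first marginal $m$ lies in $\mathcal C_\kappa$. The midpoint defect of $H(X,\cdot,m_X)$ between $p$ and $p'$ is at most $\frac12(B(p)+B(p'))$. So \eqref{defects} and \eqref{tail} yield
\begin{gather*}
\int\Big(\tfrac12H(x,p,m)+\tfrac12H(x,p',m)-H\big(x,\tfrac{p+p'}2,m\big)\Big)\,\Gamma(dx,dp,dp')=0,\\
\int\big(H(x,p,m)-H(x,p',m)\big)\,\Gamma(dx,dp,dp')\ge\eta-C/R.
\end{gather*}
By the first identity and convexity, $H(x,\cdot,m)$ is affine on $[p,p']$ for $\Gamma$-a.e.\ $(x,p,p')$. Since $m\notin\Eq$, condition (C) makes the second integrand vanish $\Gamma$-a.e. Thus $\eta\le C/R$.
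\end{proof}

\subsection{Proof of Theorem \ref{main1}}
First let $G$ be Lipschitz. Proposition \ref{AMP} and Lemmas \ref{lemM}--\ref{lemC} give \eqref{asm}. By the Arzel\`a--Ascoli theorem, there are $t_n\to+\infty$ such that $U(t_n,\cdot)$ converges uniformly to a Lipschitz function $V$. We may assume that $\tau_n=t_{n+1}-t_n\to+\infty$.

By \eqref{asm}, $S_\tau V\ge V$ for all $\tau\ge0$. Comparison then shows that $\tau\mapsto S_\tau V$ is nondecreasing. On the other hand,
$$\|S_{\tau_n}V-V\|_\infty\le\|V-U(t_n,\cdot)\|_\infty+\|U(t_{n+1},\cdot)-V\|_\infty\to0.$$
Hence $S_\tau V=V$ for all $\tau$, so $V$ solves \eqref{EHJB}. The quantity $\|U(t,\cdot)-V\|_\infty$ is nonincreasing and tends to $0$ along $(t_n)$. It therefore tends to $0$.

For continuous $G$, take Lipschitz functions $G_k\to G$ uniformly, with limits $V_k$. Since $\|V_k-V_j\|_\infty\le\|G_k-G_j\|_\infty$, the $V_k$ converge uniformly to a solution $V$ of \eqref{EHJB}, which is Lipschitz by Section \ref{sec3}. Finally,
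$$\limsup_{t\to+\infty}\|S_tG-V\|_\infty\le\|G-G_k\|_\infty+\|V_k-V\|_\infty,$$
and the right side tends to $0$.\qed

\subsection{Proof of Theorem \ref{main2}}
We take $\nu=\bar m$ and write $r(m)=\dd_2(m,\bar m)$.

\smallskip\noindent\textit{Step 1.} (Uniqueness)
Let $u$ be a Lipschitz subsolution and $v$ a Lipschitz supersolution. Suppose that $(u^\e-v)(s,n)\le\zeta(s)$ for all $(s,n)$, with equality at $(t,m)$, and that $\zeta$ is differentiable at $t>0$. Then
\begin{equation}\label{diff}
\zeta'(t)\le-J_\e(m).
\end{equation}
Indeed, if $m_X=m$, Lemma \ref{calc}(a) gives $(a_k,P_k)\in D^+\hat{u^\e}$ and $(a_k',P_k')\in D^-\hat v$ at points tending to $(t,X)$, with $a_k-a_k'\to\zeta'(t)$ and $P_k-P_k'\to0$. Subtract the supersolution inequality from that of Lemma \ref{mix}(ii), and use \eqref{key}, \eqref{Hlip} and $J_\e\ge0$.

Now let $u$ and $v$ be a subsolution and a solution of \eqref{EHJB}, and let $\e\in(0,\frac12]$. By \eqref{diff} with constant $\zeta$, the maximum of $u^\e-v$ can be attained only at $\bar m$. This gives the first inequality below, and letting $\e\to0$ gives the second:
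\begin{equation}\label{stat}
u^\e-v\le\frac{u(\bar m)}{1-\e}-v(\bar m),\qquad u-v\le u(\bar m)-v(\bar m).
\end{equation}
Exchanging the roles of two solutions proves (i).

\smallskip\noindent\textit{Step 2.} (An estimate in terms of the values at $\bar m$)
Assume \eqref{qconv}. Then (M) holds, so $U(t,\cdot)\to V$. Subtract the same constant from $U$ and $V$ so that $V(\bar m)=0$. By \eqref{stat}, $V^\e\le V$. Let $C_0>0$ be a Lipschitz constant of $U$, and hence of $V$.

Let $t_0\geq0$ and $D>0$ satisfy $\|U(t_0,\cdot)-V\|_\infty\le D$. This bound persists for $t\ge t_0$. Let $(u,v)$ be either $(U,V)$ or $(V,U)$. We claim that there is $c_1=c_1(q,c_F,C_0)>0$ such that, for $\tau=5D^{1-q}/c_1$ and every $t_1\ge t_0$,
\begin{equation}\label{window}
\max_m(u-v)(t_1+\tau,m)\le M+\frac D4,\qquad\text{where } M=\max_{t\in[t_1,t_1+\tau]}(u-v)(t,\bar m).
\end{equation}

Set $\gamma=\frac12-\frac1q\in(0,\frac12)$. Choose $\e_0\in(0,\frac12]$, depending only on $q$, with
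$$4\e_0+\e_0^\gamma\le\tfrac18,\qquad16\,\e_0^{1-\gamma}\le2^\gamma-1.$$
Consider the Lipschitz function
$$w(t)=\max_{m\in\Pw,\ 0\le\e\le\e_0}\big\{u^\e(t,m)-v(t,m)+D\e^\gamma\big\}\ge\max_m(u-v)(t,m).$$
For $t\ge t_0$ we have $u^\e\le V^\e+2D\le V+2D\le v+3D$, so $w\le4D$. We also have $|u(t,m)|\le D+C_0r(m)$. Together with \eqref{mixd}, this gives
\begin{equation}\label{epsvar}
|u^{\e'}(t,m)-u^\e(t,m)|\le6C_0\sqrt{\e'}\,r(m)+4\e'D,\qquad0\le\e\le\e'\le\tfrac12.
\end{equation}

Let $t\in(t_1,t_1+\tau)$ be a point of differentiability of $w$ with $w(t)>M+D/4$, and let $(m,\e)$ attain the maximum. Since $\gamma<\frac12$, \eqref{epsvar} shows that $\e>0$. It also gives $w(t)\le M+8C_0r(m)+D/8$, so $r(m)\ge D/(64C_0)$. If $\e\ge\e_0/2$, it follows that
\begin{equation}\label{gain}
\e\,r(m)^q\ge c\,D^q
\end{equation}
with $c=c(q,C_0)>0$. If $\e<\e_0/2$, we compare $(m,\e)$ with $(m,2\e)$ and obtain
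$$(2^\gamma-1)D\e^\gamma\le6\sqrt2\,C_0\sqrt\e\,r(m)+8\e D.$$
By the choice of $\e_0$, the last term is at most half of the left side. Since $\frac12-\gamma=\frac1q$, we get \eqref{gain} again.

In both cases, \eqref{diff} and \eqref{qconv} yield $w'(t)\le-c_1D^q$ with $c_1=c\,c_F$. Since $w(t_1)-M\le5D$, we conclude that $w(t_1+\tau)\le M+D/4$. This proves \eqref{window}.

\smallskip\noindent\textit{Step 3.} (Iteration)
By Lemma \ref{mix}(i), the function $y(t)=U(t,\bar m)$ is nonincreasing, and its limit is $V(\bar m)=0$. Apply \eqref{window} to $(V,U)$ with $t_1=t_0$, and then use comparison. This gives
$$U(t,\cdot)-V\ge y(t_0+\tau)-D/4\ge-D/4\qquad\text{for all }t\ge t_0+\tau.$$
Letting $t\to+\infty$ shows that $y(t_0+\tau)\le D/4$. Now apply \eqref{window} to $(U,V)$ with $t_1=t_0+\tau$, to get $U(t_0+2\tau,\cdot)-V\le D/2$. Thus
$$\|U(t_0+2\tau,\cdot)-V\|_\infty\le D/2.$$

Start from $t_0=0$ and any $D_0>\|G-V\|_\infty$, and let $D_k=2^{-k}D_0$. The error is at most $D_k$ after the time
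$$T_k=\frac{10}{c_1}\sum_{j<k}D_j^{1-q}\le C D_k^{1-q}.$$
For $t\in(T_k,T_{k+1}]$, it is therefore at most $2D_{k+1}\le C\,T_{k+1}^{-1/(q-1)}\le C\,t^{-1/(q-1)}$.\qed

\section{Counterexamples}\label{sec6}

All Hamiltonians in this section satisfy (A1). In the first two examples, $d=1$ and $G(m)=\int g\,dm$ with $g(x)=\cos(2\pi x)/(2\pi)$. Note that $|g'|\le1$.

\begin{example}[Strictness is needed]
Let $K(p)=p+(|p|-1)_+^2$ and $F=0$. This is a variant of the example in \cite{BS}. Both $K$ and $F$ are convex, so $\Eq\ne\emptyset$. The solution is $U(t,m)=\int g(x-t)\,m(dx)$, which is bounded and does not converge. By Theorem \ref{main1}, any strictly convex Lipschitz coupling, however small, restores convergence.
\end{example}

\begin{example}[An equilibrium is needed]
Let $k$ be a smooth even function on $\T$ whose Fourier coefficients are all positive, with $k(0)=1$. Then $|k|\le1$. Set
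$$F(m)=\iint k(x-y)\,m(dx)\,m(dy)-1\le0.$$
This coupling is smooth and strictly convex. For any $z\in\T$, the quadratic form with kernel $k$ is nonnegative at $m-\delta_z$, so
\begin{equation}\label{Flow}
F(m)\ge2\int\big(k(x-z)-1\big)\,m(dx)\ge-4\,m(\T\setminus\{z\}).
\end{equation}
Let $K(p)=p+K_0(p)$, where $K_0(p)=4s(s-2)$ with $s=(|p|-1)_+$. Thus $K_0=0$ on $[-1,1]$, $K_0\le0$ on $[-2,2]$, and $K_0(\pm2)=-4$. With $\phi(x)=g(0)-2\operatorname{dist}(x,\mathbb Z)\le g(x)$, put
$$U^+(t,m)=\int g(x-t)\,m(dx),\qquad U^-(t,m)=\int\phi(x-t)\,m(dx).$$
Since $K_0(g')=0$ and $F\le0$, the function $U^+$ is a classical supersolution.

We check that $U^-$ is a subsolution. Let $(a,P)\in D^+\hat{U^-}(t,X)$. The lift is invariant under $(t,X)\mapsto(t+s,X+s)$, so $a+\E P=0$. One-sided derivatives in the directions $\pm\mathbf 1_A$, for all events $A$, give
$$\phi'_+(X-t)\le P\le\phi'_-(X-t)\quad\text{a.s.}$$
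Hence $|P|\le2$ a.s., with equality a.s.\ on $\{X-t\notin\mathbb Z\}$. By \eqref{Flow},
$$a+\hat H(X,P)=\E K_0(P)-F(m_X)\le-4\,\mathbb P(X-t\notin\mathbb Z)-F(m_X)\le0.$$

Comparison gives $U^-\le U\le U^+$. So $\lambda=0$, and for every $n\in\mathbb N$,
$$U(n,\delta_0)=\frac1{2\pi},\qquad U\big(n+\tfrac12,\delta_0\big)\le-\frac1{2\pi}.$$
Convergence fails although $F$ is strictly convex. By Theorem \ref{main1}, $\Eq=\emptyset$.
\end{example}

\begin{example}[The rate is optimal]\label{exrate}
Let $d\ge1$ and $q>2$, and take
$$K(p)=(|p|-1)_+^2,\qquad F(m)=\dd_2(m,\delta_0)^q,\qquad G=0.$$
By Proposition \ref{exist}(a) and \eqref{chain}, $\lambda=0$ and $\bar m=\delta_0\in\Eq$. Since $J_\e=\big((1-\e)-(1-\e)^{q/2}\big)F$, condition \eqref{qconv} holds.

Comparison with the subsolution $0$, together with Lemma \ref{mix}(i) and \eqref{chain}, gives $0\le U(t,m)\le tF(m)$. In particular $V(\delta_0)=0$. The function $m\mapsto\frac1{2\pi}\int\sin(2\pi x_1)\,m(dx)$ is a subsolution of \eqref{EHJB} that vanishes at $\delta_0$, so it lies below $V$ by \eqref{stat}. For $0\le s\le\frac14$ we obtain
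$$V(\delta_{se_1})-U(t,\delta_{se_1})\ge\tfrac s2-ts^q.$$
The choice $s=(4t)^{-1/(q-1)}$ gives $\|U(t,\cdot)-V\|_\infty\ge\frac14(4t)^{-1/(q-1)}$ for large $t$.
\end{example}

\appendix

\section{Technical results}\label{appA}

\subsection{Calculus of superdifferentials}
The following standard facts take the place of doubling variables.

\begin{lemma}\label{calc}
Let $E$ be a Hilbert space and $z\in E$.
\begin{enumerate}
\item[(a)] Let $f_1,\dots,f_n$ be Lipschitz near $z$, and let $\xi\in D^+(f_1+\dots+f_n)(z)$. Then there are $z_{i,k}\to z$ and $\xi_{i,k}\in D^+f_i(z_{i,k})$ with $\sum_i\xi_{i,k}\to\xi$ in norm. The $\xi_{i,k}$ are bounded by the Lipschitz constants.
\item[(b)] Let $f_k$ be continuous, with $f_k\le f+o(1)$ uniformly near $z$ and $f_k(z)\to f(z)$. Then every $\xi\in D^+f(z)$ is the norm limit of elements $\xi_k\in D^+f_k(z_k)$ with $z_k\to z$.
\item[(c)] If $f$ is continuous on $E$ and all its superdifferentials are bounded by $\Lambda$, then $f$ is $\Lambda$-Lipschitz.
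\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the fuzzy sum rule \cite[Theorem 2.33]{Mo}, and (c) follows from \cite[Chapter 1, Theorem 7.3]{CLSW}. Both are applied after a change of sign.

For (b), choose $\varphi\in C^1$ with $D\varphi(z)=\xi$ and $(f-\varphi)(y)\le(f-\varphi)(z)-\|y-z\|^2$ on a closed ball around $z$. The Borwein--Preiss principle \cite[Section 2.5]{BoZ} gives almost maximizers $z_k$ of $f_k-\varphi$ on this ball, which are exact maximizers after a smooth perturbation whose gradient at $z_k$ tends to $0$. The hypotheses force $z_k\to z$. For large $k$ the points $z_k$ are interior, and we obtain $\xi_k=D\varphi(z_k)+o(1)\in D^+f_k(z_k)$.
\end{proof}

\subsection{Stationary flows}

\begin{lemma}\label{flow}
Let $b\in L^2(\nu;\R^d)$ satisfy $\operatorname{div}(b\nu)=0$, and let $T>0$. There is $Z\in C^1([0,T];\HH)$ with $m_{Z_s}=\nu$ and $\dot Z_s=-b(Z_s)$ for all $s$.
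\end{lemma}

\begin{proof}
The constant curve $\nu$ solves the continuity equation with velocity $-b$. Embed $\T^d$ in $\R^{2d}$ and apply the superposition principle \cite[Theorem 8.2.1]{AGS}. It gives a probability measure on absolutely continuous integral curves of $-b$ whose time marginals all equal $\nu$. Realize this measure on $\Omega$, and lift the curves to $\R^d$ with starting points in $[0,1)^d$. Then $Z_s=Z_0-\int_0^sb(Z_r)\,dr$ is a Lipschitz curve in $\HH$.

For continuous $b'$, the map $s\mapsto b'(Z_s)$ is continuous in $\HH$, and $\|b(Z_s)-b'(Z_s)\|_2=\|b-b'\|_{L^2(\nu)}$ for every $s$. By density, $s\mapsto b(Z_s)$ is continuous. Hence $Z$ is $C^1$.
\end{proof}

\section{Example Hamiltonians}\label{appB}

\subsection{Hamiltonians satisfying (i-SCA)}
The argument is related to the classical fact that quasiconvexity of a sum forces convexity of nearly all its terms \cite{DK}.

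\begin{proof}[Proof of Proposition \ref{rigid}]
Assume (i-SCA) and normalize $\lambda=0$. Taking $\mu=\frac12$ and $\theta=0$ gives
\begin{equation}\label{mid}
\hat H(X,Q)=0\ \text{ and }\ \hat H\big(X,\tfrac{P+Q}2\big)>0\quad\Longrightarrow\quad\hat H(X,P)>2\hat H\big(X,\tfrac{P+Q}2\big).
\end{equation}
We prove both properties in (C) at every $m$ with $h(m)<0$. By \eqref{chain}, this includes every $m\notin\Eq$.

Let $m_X=m$, and let $p_0(x)$ be a bounded Borel selection of minimizers of $H(x,\cdot,m)$. Suppose that $P$ and $Q$ are prescribed on an event $A$, with a fixed bound. Extend both by $p_0(X)+se_1$ outside $A$. If $\mathbb P(A)$ is small, then $\hat H(X,Q)<0$ for $s=0$, and $\hat H(X,Q)\to+\infty$ as $s\to+\infty$. So we can choose $s$ with $\hat H(X,Q)=0$. We use this extension twice.

\smallskip\noindent\textit{Convexity.} Suppose that $2H(x,\frac{p+p'}2,m)>H(x,p,m)+H(x,p',m)$. This inequality and $h(m)<0$ survive a small perturbation of $m$, so we may assume $m(\{x\})>0$. Let $A$ be the union of two disjoint subsets of $\{X=x\}$ with the same small positive probability. Prescribe $(P,Q)=(p,p')$ on the first and $(P,Q)=(p',p)$ on the second. Then $\hat H(X,P)=\hat H(X,Q)=0<\hat H(X,\frac{P+Q}2)$, contrary to \eqref{mid}.

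\smallskip\noindent\textit{Affine segments.} Let $\Sigma_n$ be the compact set of points $x$ for which there are $|p|,|p'|\le n$ with
$$H(x,p,m)-H(x,p',m)\ge\tfrac1n,\qquad2H\big(x,\tfrac{p+p'}2,m\big)=H(x,p,m)+H(x,p',m).$$
Suppose that $m(\Sigma_n)>0$. Choose such $p(x),p'(x)$ in a Borel way. Prescribe $(P,Q)=(p(X),p'(X))$ on an event $A\subset\{X\in\Sigma_n\}$ of small positive probability. Then $\hat H(X,P)=2\hat H(X,\frac{P+Q}2)>0$, again contrary to \eqref{mid}. So $m(\Sigma_n)=0$ for all $n$, and (C) holds.

\smallskip\noindent\textit{The separated case.} If $H=K-F$ and $K$ is not convex in $p$, the above shows that $h\ge0$ everywhere. By \eqref{chain}, $h\equiv0$. Thus $F(m)=\int\min_pK(x,p)\,m(dx)$, which is affine.

\smallskip\noindent\textit{Failure of the converse.} Let $k$ be the piecewise affine interpolant of $s^2$ at $s=0,1,2,4,8,\dots$. Then $K(p)=k(|p|)+\sqrt{1+|p|^2}-1$ is strictly convex. Let $F$ be Lipschitz and non-constant, with $\min F=0$. Then $H=K-F$ satisfies (A1) and (C), and $\lambda=0$ by Proposition \ref{exist}(a).

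Choose $X$ with $a=F(m_X)>0$. For large $j$, let $Q_j=2^je_1\mathbf 1_{A_j}$, where $\mathbb P(A_j)=a/K(2^je_1)$. Then
$$\hat H(X,Q_j)=0,\qquad\hat H\big(X,\tfrac32Q_j\big)\to\tfrac32a,\qquad\hat H(X,2Q_j)\to3a.$$
So \eqref{iSCA} fails for large $j$, with $\eta=a$, $\theta=0$, $\mu=\frac12$, $Q=Q_j$ and $P=Q_j/2$.
\end{proof}

\subsection{Hamiltonians with an equilibrium}

\begin{proof}[Proof of Proposition \ref{exist}]
For $\phi\in C^\infty(\T^d)$, set
$$I(m,\phi)=F(m)-\int K(x,D\phi(x))\,m(dx).$$
The function $\int\phi\,dm+t\min_nI(n,\phi)$ is a classical subsolution. By Theorem \ref{known},
\begin{equation}\label{lower}
\min_mI(m,\phi)\le\lambda.
\end{equation}
By \eqref{chain}, it therefore suffices to find $\phi$ and a minimizer $\bar m$ of $I(\cdot,\phi)$ with $\ell(\bar m,\bar m)\le I(\bar m,\phi)$.

\smallskip\noindent\textit{Proof of (a).} Take $\phi=0$. Then $I(\cdot,0)=-h$, and \eqref{chain} applies.

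\smallskip\noindent\textit{Proof of (b).} Let $p_0$ minimize $K_0$. Choose $\phi$ with $D\phi=p_0$ on a union $O$ of small disjoint open balls around the minimum points of $f$. Then $f\ge\min f+\delta$ outside $O$, for some $\delta>0$. Moving all the mass of $m$ outside $O$ to a minimum point of $f$ increases $I(m,\phi)$ by at most $(C-A\delta)\,m(\T^d\setminus O)$, with $C$ independent of $A$. For $A>C/\delta$, a minimizer $\bar m$ is thus concentrated on $O$. Then $I(\bar m,\phi)=-h(\bar m)\ge\ell(\bar m,\bar m)$.

\smallskip\noindent\textit{Proof of (c).} Let $K(p)\ge K(0)-b\cdot p$ with $b\in\R^d$. Take $\phi=0$, and let $\bar m$ be the Lebesgue measure. The constant field $b$ is admissible in \eqref{ell}, so $\ell(\bar m,\bar m)\le F(\bar m)-K(0)=I(\bar m,0)$.

\smallskip\noindent\textit{Proof of (d).} This is the usual duality argument; see \cite[Section 3]{Ma} for the corresponding statement with noise. The functional $\xi\mapsto\int K(x,\xi)\,dm$ is convex and continuous on $L^2(m;\R^d)$. The fields admissible in \eqref{ell} form the orthogonal complement of the smooth gradients. Fenchel--Rockafellar duality therefore gives $\ell(m,m)=\sup_\phi I(m,\phi)$.

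The function $I$ is convex and continuous in $m$ on the compact convex set $\Pw$, and concave in $\phi$. By the minimax theorem and \eqref{lower},
$$\min_m\ell(m,m)=\sup_\phi\min_mI(m,\phi)\le\lambda.$$
So the minimum is attained and equals $\lambda$.

\smallskip\noindent\textit{The last assertion.} Replacing $K$ by $K^{**}$ changes neither $L$ nor $\ell$. It also preserves (A1), because $K^{**}-F=\sup_a\{-a\cdot p-L\}$ and the supremum is attained at some $|a|\le C(1+|p|)$. By (d), the minimum of $\ell(m,m)$ is attained and equals the ergodic constant of $K^{**}-F$. Hence $\Eq\ne\emptyset$ exactly when this constant is $\lambda$.
\end{proof}

\begin{thebibliography}{CLSW98}

\bibitem[AGS08]{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem[BK23]{BK} M. Bardi and H. Kouhkouh, \emph{Long-time behaviour of deterministic mean field games with non-monotone interactions}, arXiv:2304.09509.

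\bibitem[BIM13]{BIM} G. Barles, H. Ishii and H. Mitake, \emph{A new PDE approach to the large time asymptotics of solutions of Hamilton--Jacobi equations}, Bull. Math. Sci. 3 (2013); arXiv:1210.7220.

\bibitem[BS00]{BS} G. Barles and P. E. Souganidis, \emph{On the large time behavior of solutions of Hamilton--Jacobi equations}, SIAM J. Math. Anal. 31 (2000).

\bibitem[BZ26]{BZ} E. Bayraktar and A. Zitridis, \emph{Long-time behavior of first-order Hamilton--Jacobi equations in the Wasserstein space}, arXiv:2611.01479.

\bibitem[BoZ05]{BoZ} J. M. Borwein and Q. J. Zhu, \emph{Techniques of variational analysis}, Springer, 2005.

\bibitem[BKT22]{BKT} F. Bozorgnia, D. Kwon and S. N. T. Tu, \emph{The regularity with respect to domains of the additive eigenvalues of superquadratic Hamilton--Jacobi equation}, arXiv:2210.05544.

\bibitem[CDL90]{CDL} I. Capuzzo-Dolcetta and P.-L. Lions, \emph{Hamilton--Jacobi equations with state constraints}, Trans. Amer. Math. Soc. 318 (1990).

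\bibitem[Ca13]{Ca} P. Cardaliaguet, \emph{Long time average of first order mean field games and weak KAM theory}, Dyn. Games Appl. 3 (2013).

\bibitem[CM20]{CM} P. Cardaliaguet and M. Masoero, \emph{Weak KAM theory for potential MFG}, J. Differential Equations 268 (2020); arXiv:1904.13287.

\bibitem[CLSW98]{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, \emph{Nonsmooth analysis and control theory}, Springer, 1998.

\bibitem[CP19]{CP} A. Cosso and H. Pham, \emph{Zero-sum stochastic differential games of generalized McKean--Vlasov type}, J. Math. Pures Appl. 129 (2019).

\bibitem[DS06]{DS} A. Davini and A. Siconolfi, \emph{A generalized dynamical approach to the large time behavior of solutions of Hamilton--Jacobi equations}, SIAM J. Math. Anal. 38 (2006).

\bibitem[DK82]{DK} G. Debreu and T. C. Koopmans, \emph{Additively decomposed quasiconvex functions}, Math. Programming 24 (1982).

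\bibitem[Fa98]{Fa} A. Fathi, \emph{Sur la convergence du semi-groupe de Lax--Oleinik}, C. R. Acad. Sci. Paris S\'er. I Math. 327 (1998).

\bibitem[GMS21]{GMS} W. Gangbo, S. Mayorga and A. \'Swi\k{e}ch, \emph{Finite dimensional approximations of Hamilton--Jacobi--Bellman equations in spaces of probability measures}, SIAM J. Math. Anal. 53 (2021).

\bibitem[GT14]{GT} W. Gangbo and A. Tudorascu, \emph{Weak KAM theory on the Wasserstein torus with multidimensional underlying space}, Comm. Pure Appl. Math. 67 (2014).

\bibitem[GN15]{GN} D. Gomes and L. Nurbekyan, \emph{An infinite-dimensional weak KAM theory via random variables}, arXiv:1508.00154.

\bibitem[Ma18]{Ma} M. Masoero, \emph{On the long time convergence of potential MFG}, arXiv:1807.10710.

\bibitem[Mo06]{Mo} B. S. Mordukhovich, \emph{Variational analysis and generalized differentiation I}, Springer, 2006.

\bibitem[NR99]{NR} G. Namah and J.-M. Roquejoffre, \emph{Remarks on the long time behaviour of the solutions of Hamilton--Jacobi equations}, Comm. Partial Differential Equations 24 (1999).

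\end{thebibliography}

\end{document}
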